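# A SHORT PROOF OF THE GENERAL CLASSIFICATION RULE FOR PROBABILITY MEASURES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Let $A$ be a set of probability measures on a compact metric space $\Sigma$, satisfying the structural assumption of Kulkarni and Zeitouni. Their theorem states that an explicit rule, applied to blocks of i.i.d. samples, almost surely makes only finitely many errors in deciding whether the sampling law lies in $A$, except for a null set of laws outside $A$. We prove this theorem, for the same rule and the same exceptional set, by applying Hoeffding's inequality for coin tossing to the unions of finitely many balls in $\Sigma$. The proof needs no covering of the space of measures, no minimax theorem and no relative entropy. It also shows that one eighth of the original block lengths suffices, and it yields the extension to countably many sets that each satisfy the assumption.

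**Abbreviated Title:** A Short Proof of the Classification Rule.

**Keywords:** Hypothesis Testing, Empirical Measure, Prohorov Metric.

**Mathematics Subject Classifications:** Primary: 62F03; Secondary: 62G10, 62G20.

## 1 Introduction

This paper concerns the problem of learning, from an infinite i.i.d. sample, whether its law $\mu$ has a given property. One may ask, for instance, whether the mean of $\mu$ is rational, or whether $\mu$ has a density of prescribed smoothness. A verdict is announced after every observation, and the verdicts should be correct from some random time on.

Cover (1973) showed that rationality of the mean can be decided in this sense if a null set of irrational means is excused. Kulkarni and Zeitouni (1991) treated certain uncountable sets of means. Zeitouni and Kulkarni (1993) then gave an explicit rule for sets of probability measures on a compact Polish space. We refer to that report as ZK and use its numbering; the journal version is Kulkarni and Zeitouni (1995). The main result, Theorem 2 of ZK, rests on a deviation bound for the empirical measure. ZK prove the bound by covering the space of measures, counting the cover with Stirling's formula, and applying an exponential Chebyshev inequality to each ball. They then use Sion's minimax theorem, the variational formula for relative entropy, and Pinsker's inequality.

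A second line of work starts with Dembo and Peres (1994), who showed that families contained in disjoint $F_\sigma$ sets can be told apart. See Wu and Santhanam (2020) for a general framework, Boeken et al. (2026) for separable metric sample spaces, and Leshem (2027) for a short argument in the case of means. This criterion implies that *some* successful test exists under the assumption of ZK, because the sets $\liminf B_m$ and $\liminf C_m^c$ arising from A-1) below are disjoint and $F_\sigma$. It produces a different test, however, and does not show that the rule of ZK works with its stated block lengths.

Here the whole large deviations argument is replaced by one observation. Two measures are close in the Prohorov metric as soon as they nearly agree on all unions of balls from a fixed finite cover of $\Sigma$, and the empirical mass of each such union is a coin-tossing average. The only probabilistic tools are then Hoeffding's inequality, whose short proof is recalled in the Appendix, and the Borel–Cantelli lemma.

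The ingredients are classical. Finite families of unions appear in the usual proof that the Prohorov metric metrizes weak convergence (Billingsley (1999), Section 6), and Dudley (1969) used finite partitions to bound the mean Prohorov error of the empirical measure. The union bound over all subfamilies is the argument behind the multinomial inequality of Bretagnolle and Huber (1978); see van der Vaart and Wellner (1996), Proposition A.6.6. Theorem 1 below is a variant of that argument, and we claim no novelty for its method. The decision rules and the concluding Borel–Cantelli step are those of ZK. The contribution is to show that this elementary argument gives their theorem in full, with shorter blocks.

Section 2 treats one set and Section 3 treats countably many. Only i.i.d. observations are considered; the Markov order problem in Section 4 of ZK is not addressed.

We now fix the setting. Let $\Sigma$ be a compact metric space and $\mathcal M_1(\Sigma)$ the set of its Borel probability measures. For $F\subset\Sigma$, let $F^r$ be the set of points at distance less than $r$ from $F$. The Prohorov distance $d(\mu,\nu)$ is the infimum of those $r>0$ for which

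$$\nu(F)\le\mu(F^r)+r\quad\text{and}\quad\mu(F)\le\nu(F^r)+r\qquad\text{for all closed }F\subset\Sigma. \tag{1.1}$$

The observations $x_1,x_2,\ldots$ are i.i.d. with unknown law $\mu\in\mathcal M_1(\Sigma)$, and $G$ is a given finite measure on $\mathcal M_1(\Sigma)$. The structural assumption on a set $A\subset\mathcal M_1(\Sigma)$ is the following.

**A-1)** There are closed sets $B_m\subset\mathcal M_1(\Sigma)$, open sets $C_m\subset\mathcal M_1(\Sigma)$ and numbers $\epsilon(m)\in(0,1/2]$ such that, with $\delta_m=\sqrt{2\epsilon(m)}$:

1) Every $\mu\in A$ lies in $B_m$ for all large $m$.

2) $d(\mu,\nu)\ge\delta_m$ whenever $\mu\in B_m$ and $\nu\notin C_m$.

3) The set $N=\{\mu\notin A:\ d(\mu,C_m)<\delta_m\text{ for infinitely many }m\}$ satisfies $G(N)=0$.

ZK require the equality $d(B_m,C_m^c)=\delta_m$. This implies 2), and it also forces $\epsilon(m)\le1/2$ because $d\le1$. Their assumption therefore implies ours.

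## 2 Deciding Between $A$ and $A^c$

As in ZK, a rule is called *successful* if it has the following two properties.

**(S.1)** For every $\mu\in A$, almost surely its verdict is eventually always '$A$'.

**(S.2)** For every $\mu\in A^c$ outside a $G$-null set, almost surely its verdict is eventually always '$A^c$'.

Let $\mu_n(U)=\frac1n\#\{i\le n:x_i\in U\}$ be the empirical measure. We first bound its distance from $\mu$, uniformly in $\mu$.

**Definition** For $r>0$, let $N^\Sigma(r)$ be the least number of open balls of radius $r$ that cover $\Sigma$. It is finite by compactness.

**Theorem 1** For every $\mu\in\mathcal M_1(\Sigma)$, $n\ge1$ and $\delta>0$,

$$P\big(d(\mu_n,\mu)\ge\delta\big)\le 2^{\,N^\Sigma(\delta/4)+1}\,e^{-n\delta^2/2}. \tag{2.1}$$

**Proof** Cover $\Sigma$ by $K=N^\Sigma(\delta/4)$ open balls of radius $\delta/4$. There are at most $2^K$ unions $U$ of these balls, counting the empty union. For each of them $n\mu_n(U)$ is binomial with parameters $n$ and $\mu(U)$, so Hoeffding's inequality (A.1) gives

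$$P\big(|\mu_n(U)-\mu(U)|\ge\delta/2\big)\le2e^{-n\delta^2/2}.$$

Thus, outside an event of probability at most $2^{K+1}e^{-n\delta^2/2}$, we have $|\mu_n(U)-\mu(U)|<\delta/2$ for all these unions at once.

Suppose this holds. Given a closed set $F$, let $U$ be the union of those balls of the cover that meet $F$. Then $F\subset U\subset F^{\delta/2}$, and so

$$\mu_n(F)\le\mu_n(U)\le\mu(U)+\delta/2\le\mu(F^{\delta/2})+\delta/2.$$

The same chain is valid with $\mu$ and $\mu_n$ exchanged. By (1.1), $d(\mu_n,\mu)\le\delta/2<\delta$. □

We turn to the rule. Write $K_m=N^\Sigma(\delta_m/4)=N^\Sigma\big(\sqrt{\epsilon(m)/8}\big)$. With $\delta=\delta_m$, the right side of (2.1) is $2^{K_m+1}e^{-n\epsilon(m)}$. This is at most $1/m^2$ as soon as $n$ is at least

$$\alpha^*(m)=\frac{2\log m+\log2+K_m\log2}{\epsilon(m)}. \tag{2.2}$$

The block length prescribed in (2.14) of ZK is

$$\alpha^{ZK}(m)=\frac{8}{\epsilon(m)}\Big[2\log m+\log2+K_m\Big(1-\log\sqrt{\epsilon(m)/8}\Big)\Big]. \tag{2.3}$$

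Since $\epsilon(m)\le1/2$, the coefficient of $K_m$ inside the brackets exceeds $1$. Hence $\alpha^{ZK}(m)\ge8\alpha^*(m)$. As $\alpha^*(m)>1$, the number $\alpha^{ZK}(m)$ remains at least $\alpha^*(m)$ whichever way it is rounded to an integer.

**Decision Rule** (ZK) Cut the observations into consecutive blocks $X^1,X^2,\ldots$ of deterministic lengths $\alpha(1),\alpha(2),\ldots$, and let $\mu_{X^m}$ be the empirical measure of the $m$-th block. When that block is complete, announce '$A$' if $\mu_{X^m}\in C_m$ and '$A^c$' if not. Repeat this verdict until the next block is complete. Verdicts before the end of the first block are arbitrary.

The rule is measurable, since $C_m$ is open and $\mu_{X^m}$ is a continuous function of the block.

**Theorem 2** Let $\Sigma$ be compact and let $A$ satisfy A-1). If the positive integers $\alpha(m)$ satisfy $\alpha(m)\ge\alpha^*(m)$ for all large $m$, then the decision rule is successful, and the null set in (S.2) can be taken to be $N$. In particular, the rule is successful with the block lengths (2.3) of ZK.

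**Proof** Fix $\mu$. By Theorem 1 and (2.2), $P\big(d(\mu_{X^m},\mu)\ge\delta_m\big)\le1/m^2$ for all large $m$. By the Borel–Cantelli lemma, almost surely

$$d(\mu_{X^m},\mu)<\delta_m\quad\text{for all large }m. \tag{2.4}$$

a) If $\mu\in A$, then $\mu\in B_m$ for all large $m$. So (2.4) and A-1) 2) give $\mu_{X^m}\in C_m$ for all large $m$, which is (S.1).

b) If $\mu\notin A\cup N$, then $d(\mu,C_m)\ge\delta_m$ for all large $m$. So (2.4) gives $\mu_{X^m}\notin C_m$ for all large $m$. Since $G(N)=0$, this is (S.2). □

This completes the proof of the main theorem of ZK. We add two remarks, neither of which is used elsewhere.

First, Theorem 1 of ZK bounds the probability in (2.1) by $2(4e/\delta)^{N^\Sigma(\delta/4)}e^{-n\delta^2/16}$. For $0<\delta\le1$, the bound (2.1) is smaller in both the prefactor and the exponential factor, so it implies that result as well.

Second, a deviation estimate of this kind cannot be avoided. Fix $\mu$ and let $\delta_m\to0$. Take $A=B_m=\{\mu\}$, and let $C_m$ be the open ball of radius $\delta_m$ about $\mu$. Then A-1) holds with $N$ empty, and (S.1) says exactly that (2.4) holds almost surely. Since the blocks are independent, this is equivalent to $\sum_mP\big(d(\mu_{X^m},\mu)\ge\delta_m\big)<\infty$. Any proof of Theorem 2 therefore establishes this summability, which an existence theorem for tests does not supply.

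## 3 Deciding Among Countably Many Sets

Let $A_1,A_2,\ldots$ each satisfy A-1), with data $B_{i,m}$, $C_{i,m}$, $\epsilon_i(m)$ and exceptional sets $N_i$. No disjointness or nesting is assumed. Let $\alpha_i^*(m)$ be given by (2.2) for $A_i$, and choose integer block lengths with

$$\alpha(m)\ge\max_{1\le i\le m}\alpha_i^*(m). \tag{3.1}$$

The lengths in (3.21) of ZK are the corresponding maxima of (2.3), so they satisfy (3.1). When the $m$-th block is complete, announce for each $i\le m$ that $\mu\in A_i$ if $\mu_{X^m}\in C_{i,m}$, and that $\mu\notin A_i$ if not. Keep these verdicts until the next block is complete. The following result contains Theorem 3 of ZK.

**Theorem 3** Let $\Sigma$ be compact, let each $A_i$ satisfy A-1), and assume (3.1). Then $\bigcup_iN_i$ is $G$-null. For every $\mu$ outside this set and every $k<\infty$, almost surely the verdicts on $A_1,\ldots,A_k$ are all correct from some time on.

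**Proof** A countable union of null sets is null. For fixed $i$, the verdicts on $A_i$ from block $i$ onward are those of the rule in Section 2, and $\alpha(m)\ge\alpha_i^*(m)$ for $m\ge i$. By Theorem 2, if $\mu\notin N_i$, they are almost surely correct from some finite time on. Take the largest of these times over $i\le k$. □

## Appendix

We recall the proof of the one inequality used above, which is due to Hoeffding (1963).

**Lemma** If $S$ is binomial with parameters $n$ and $p$, then for every $s>0$,

$$P\big(|S/n-p|\ge s\big)\le2e^{-2ns^2}. \tag{A.1}$$

**Proof** Let $\varphi(t)=\log(1-p+pe^t)$, so that $Ee^{tS}=e^{n\varphi(t)}$. We have $\varphi(0)=0$, $\varphi'(0)=p$ and $\varphi''=\varphi'(1-\varphi')\le1/4$. Hence $\varphi(t)\le pt+t^2/8$. Markov's inequality with $t=4s$ gives

$$P(S/n\ge p+s)\le e^{n(\varphi(t)-t(p+s))}\le e^{n(t^2/8-ts)}=e^{-2ns^2}.$$

The lower tail follows by applying this to $n-S$. □

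## References

[1] Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

[2] Boeken, P., Skapinakis, E., Genin, K. and Mooij, J.M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

[3] Bretagnolle, J. and Huber, C. (1978). Lois empiriques et distance de Prokhorov. In *Séminaire de Probabilités XII*, Lecture Notes in Mathematics, Vol. 649, Springer.

[4] Cover, T.M. (1973). On determining the irrationality of the mean of a random variable. *The Annals of Statistics*, Vol. 1, pp. 862-871.

[5] Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *The Annals of Statistics*, Vol. 22, pp. 106-117.

[6] Dudley, R.M. (1969). The speed of mean Glivenko-Cantelli convergence. *The Annals of Mathematical Statistics*, Vol. 40, pp. 40-50.

[7] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, Vol. 58, pp. 13-30.

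[8] Kulkarni, S.R. and Zeitouni, O. (1991). Can one decide the type of the mean from the empirical measure? *Stat. & Prob. Letters*, Vol. 12, pp. 323-327.

[9] Kulkarni, S.R. and Zeitouni, O. (1995). A general classification rule for probability measures. *The Annals of Statistics*, Vol. 23, pp. 1393-1407.

[10] Leshem, A. (2027). Exact exceptional sets in Cover's rationality problem. arXiv:2612.45222.

[11] van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[12] Wu, C. and Santhanam, N. (2020). Prediction with eventual almost sure guarantees. arXiv:2001.03710.

[13] Zeitouni, O. and Kulkarni, S.R. (1993). A general classification rule for probability measures. Report LIDS-P-2272, MIT, revised August 12, 1993.
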